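# Private Release of the Bradley–Terry Maximum Likelihood Estimator on an Arbitrary Hidden Comparison Graph

Claude

*Autonomous unpublished manuscript*

## Abstract

A leaderboard computed from human votes should conceal both how each vote was cast and which pair it concerned. Existing theory for private rank inference assumes that pairs are sampled uniformly at a known rate. We remove all assumptions on how the pairs are chosen. Let $\tau$ be the largest effective resistance between two compared items. We construct an $(\varepsilon,\delta)$-edge differentially private procedure that releases the whole Bradley–Terry maximum likelihood estimator with entrywise error $\tau/\varepsilon$, up to a polylogarithmic factor. It uses no public information about the graph, and the guarantee holds on every connected dataset with bounded fitted scores. A local lower bound shows that this error is optimal up to that factor. The procedure also releases standard errors and bootstrap draws. When $\varepsilon^2$ exceeds $\tau$ by a polylogarithmic factor, and under a weaker condition for distant pairs, the resulting confidence intervals and rank confidence sets are asymptotically equivalent to their non-private counterparts.

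## 1 Introduction

Pairwise votes are now a standard means of ranking large language models (Chiang et al., 2024). The pairs are rarely drawn uniformly. Models meet their contemporaries more often than their predecessors, platforms favor close contests, and some groups of models seldom meet at all. The resulting comparison graph has bottlenecks, hubs and long chains, and these determine how precisely two models can be compared.

This graph can itself be sensitive, since it records what participants evaluated. Edge differential privacy therefore protects the existence of a comparison as well as its outcome. That creates a circular difficulty: accurate noise must be shaped to the graph, but its shape can then disclose the graph. We ask whether the ordinary maximum likelihood leaderboard, with its uncertainty, can nevertheless be released for an arbitrary graph that remains private.

### 1.1 Related works

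For Erdős–Rényi graphs, Gao, Shen and Zhang (2023) give the limit law of the maximum likelihood estimator (MLE) in the Bradley–Terry (BT) model. Fan et al. (2025) turn simultaneous intervals for score differences into rank confidence sets. On general graphs, Chen (2023) and Han, Luo and Xu (2026) relate the error of the MLE to effective resistance.

Under edge privacy, Cai, Chakraborty and Wang (2025) obtain optimal rates for Erdős–Rényi graphs by objective perturbation. Xia and Gu (2026), the starting point of this paper, establish score and rank inference for that estimator when the sampling probability $p$ is public and $np\varepsilon^2\gg(\log n)^3$. They leave heterogeneous designs open. As Section 5 shows, a single bottleneck can make the estimator inconsistent.

Two general techniques are closest to ours. Brown, Hopkins and Smith (2023) and Brown et al. (2024) stabilize mean and least squares estimators by filtering points of high leverage, and then add Gaussian noise with a data-dependent covariance. In ranking, such noise has order $\sqrt{\tau R_{ij}}/\varepsilon$ for two items at effective resistance $R_{ij}$. This can exceed $\tau/\varepsilon$ by a factor of order $\sqrt n$. The binary tree mechanism (Dwork et al., 2010; Chan, Shi and Song, 2011) avoids that factor on a public path, and Sealfon (2016) avoids it on a public tree. Our problem differs in three ways: the graph is arbitrary, it is private, and the statistic is nonlinear.

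### 1.2 Main contributions

First, we show that all $n$ fitted scores can be released almost as accurately as the most sensitive single difference between compared items. The error is $\tau/\varepsilon$ up to logarithmic factors, with no dependence on the spectral gap, diameter or degree ratio. The result concerns a fixed dataset, so it covers one comparison per pair, adaptively collected data and misspecified models.

Second, we prove a lower bound of order $\tau/\varepsilon$ around each dataset for which this quantity is small.

Third, we construct private simultaneous intervals that lie between the non-private Wald intervals at arbitrarily close confidence levels. Asymptotic coverage guarantees for those Wald intervals therefore transfer to the private procedure.

The main new device is a randomized order of release, in which items visited by many random walks come first and their noise is extended harmonically to the remaining items. We show that this order both limits the influence of each record and is itself private.

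*Organization.* Section 2 describes the setting, Section 3 the procedure and Section 4 its guarantees. Sections 5 and 6 give examples and a discussion. The supplementary material contains all proofs.

*Notation.* We write $\operatorname{osc}(y)=\max_i y_i-\min_i y_i$, $H^+$ for the pseudoinverse, and $\|\cdot\|_F$ for the Frobenius norm. The constant $C$ may change between occurrences and depends only on the bound $\kappa$ below. The relation $a_n\gg b_n$ means $b_n/a_n\to0$.

## 2 Preliminaries

### 2.1 Ranking from pairwise comparisons

There are $n\ge3$ items. A record $e=(a,b)$ states that $a$ defeated $b$. A dataset $D$ has $N\ge n$ slots, each empty or holding one record, so $N$ is only a public upper bound on its size. Records in different slots are treated as distinct.

Put $x_{ij}=\mathbf e_i-\mathbf e_j$. For $e=(a,b)$, put $x_e=x_{ab}$ and $\nabla_e y=y_a-y_b$. In the BT model, $i$ defeats $j$ with probability $F(\theta_i^*-\theta_j^*)$, where $F(t)=(1+e^{-t})^{-1}$. The MLE and its Hessian are
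$$
\widehat\theta=\operatorname*{argmax}_{\mathbf 1^\top\theta=0}\sum_{e\in D}\log F(\nabla_e\theta),
\qquad
\widehat H=\sum_{e\in D}F'(\nabla_e\widehat\theta)x_ex_e^\top .
$$
Write $\widehat\Delta_{ij}=\widehat\theta_i-\widehat\theta_j$ and $\widehat\sigma_{ij}^2=x_{ij}^\top\widehat H^+x_{ij}$.

**Assumption 1.** The comparison graph is connected, the MLE exists, and $\operatorname{osc}(\widehat\theta)\le\kappa$ for a public constant $\kappa\ge1$.

This assumption is used for accuracy only. With $L_D=\sum_{e\in D}x_ex_e^\top$, define
$$
R_{ij}=x_{ij}^\top L_D^+x_{ij},\qquad \tau=\tau(D)=\max_{(a,b)\in D}R_{ab}.
$$
The maximum is over compared pairs only. Under Assumption 1, $1/N\le\tau\le1$ and $4R_{ij}\le\widehat\sigma_{ij}^2\le CR_{ij}$.

### 2.2 Edge differential privacy

**Definition 1.** A mechanism $\mathcal M$ is $(\varepsilon,\delta)$-edge differentially private if
$$
\mathbb P\{\mathcal M(D)\in\mathcal O\}\le e^\varepsilon\,\mathbb P\{\mathcal M(D')\in\mathcal O\}+\delta
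$$
for every measurable $\mathcal O$ and all $D,D'$ that differ in one slot.

This covers inserting, deleting or replacing a record, and so includes the adjacency relation of Xia and Gu (2026). Throughout, $0<\varepsilon\le1$, $0<\delta<1$, and
$$
\Lambda=\max\{20,\log(N/\delta)\}.
$$

## 3 Private estimation and uncertainty quantification

The public inputs are $n,N,\kappa,\varepsilon$ and $\delta$. For a sufficiently large constant $A=A(\kappa)$, set
$$
\mu=\frac{\varepsilon}{A\Lambda^{3/2}},\qquad m_0=\frac{4\Lambda}{\mu},\qquad k_0=\frac{A^2\Lambda^4}{\varepsilon}.
$$
Every random draw below uses fresh randomness. If the procedure abstains, it reports the zero vector and trivial confidence sets.

### 3.1 Private estimation

**Step 1: stabilizing the fit.** This step adapts the leverage filter of Brown, Hopkins and Smith (2023) and Brown et al. (2024).

Call a set of records *$j$-robust* if it connects all items and, within that set, the endpoints of each record are at resistance at most $1/j$. Let $K_j(D)$ be the union of all $j$-robust subsets of $D$. Let $j_D(e)$ be the largest integer $j\ge1$ with $e\in K_j(D)$, or zero if there is none.

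For each power of two $k\in[k_0,N]$, define
$$
w_e=\min\{1,(j_D(e)/k-2)_+\},\qquad
s_k(D)=k\wedge\min_{\substack{0\le j<k\\K_{4k-j}(D)\ne\varnothing}}\big\{j+|D\setminus K_{4k-j}(D)|\big\},
$$
where an empty minimum is infinite. Let $\bar\theta$ be the centered maximizer of $\sum_e w_e\log F(\nabla_e\theta)$, and put
$$
q_k(D)=k\wedge\big\{s_k(D)+k(\operatorname{osc}(\bar\theta)-\kappa)_+\big\}.
$$
Set $q_k(D)=k$ if there is no unique maximizer.

Release each $q_k(D)$ with $\mathcal N(0,\Lambda/\mu^2)$ noise, and select the largest $k$ whose noisy value is at most $m_0$. Abstain if there is no such $k$, or if the selected $k$ has $q_k(D)=k$. Otherwise retain its weights and fit, and set
$$
c_e=w_eF'(\nabla_e\bar\theta),\qquad \bar H=\sum_e c_ex_ex_e^\top .
$$
The quantities $w,\bar\theta$ and $\bar H$ are not released.

**Step 2: releasing the scores in rounds.** Consider the random walk with conductances $c_e$. For a nonempty set $S$ of items, let $P_S(v,u)$ be the probability that the walk from $v$ visits $u$ before $S$. It is zero if $u$ or $v$ lies in $S$, and $P_S(u,u)=1$ for $u\notin S$. The *load* of $u$ is
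$$
\ell_S(u)=\sum_vP_S(v,u).
$$
For a function $z$ on $S$, its harmonic extension $\mathcal H_Sz(v)$ is the expected value of $z$ at the point where the walk from $v$ first reaches $S$.

Call an item *pinned* once its score has been released. Start with $S_0=\{1\}$ and $\widetilde\theta_1=0$, and put $\nu=\Lambda/(k\mu)$. For $t=0,\ldots,t_*=\lceil6\Lambda^2\rceil$, perform two operations.

1. *Selection.* Put $\beta_t=(1+1/\Lambda)^t/n$. For each $u\notin S_t$, draw a Poisson variable with mean
$$
\pi_t(u)=\exp\{\beta_t\ell_{S_t}(u)-2\Lambda\}.
$$
Let $U_t$ be the set of items with a nonzero draw, and set $S_{t+1}=S_t\cup U_t$.

2. *Release.* Put $y_t=\mathcal H_{S_t}(\widetilde\theta-\bar\theta)$. For $v\in U_t$, release
$$
\widetilde\theta_v=\bar\theta_v+y_t(v)+\nu Z_v,\qquad Z_v\sim\mathcal N(0,1).
$$

Abstain if an item remains unpinned at the end. Otherwise center $\widetilde\theta$.

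The harmonic term cancels the part of a record's influence that passes through pinned items. The remaining direct influence on $v$ is proportional to the chance that a walk from $v$ reaches the record first. Selection by load keeps the sum of these chances logarithmic in each round.

### 3.2 Private inference for pairwise differences

**Step 3: Gaussian draws.** Put $B=\lceil\Lambda^4\rceil$ and draw $\xi^{(0)},\ldots,\xi^{(B)}$ independently from $\mathcal N(0,\bar H^+)$. Release $\xi^{(1)},\ldots,\xi^{(B)}$ and
$$
\check\theta=\bar\theta+\frac{\xi^{(0)}}{\mu\sqrt k}.
$$
The vector $\check\theta$ is the covariance-shaped estimator of Section 1.1. We use it only for pairs of very small resistance:
$$
\widetilde\sigma_{ij}^2=\frac1B\sum_{b=1}^B(x_{ij}^\top\xi^{(b)})^2,
\qquad
\widetilde\Delta_{ij}=
\begin{cases}
x_{ij}^\top\widetilde\theta,&\widetilde\sigma_{ij}^2\ge1/k,\\
x_{ij}^\top\check\theta,&\widetilde\sigma_{ij}^2<1/k.
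\end{cases}
$$

For a nonempty public family $\mathcal P$ of pairs, let $\widetilde z$ be the empirical $(1-\alpha)$-quantile of $\max_{(i,j)\in\mathcal P}|x_{ij}^\top\xi^{(b)}|/\widetilde\sigma_{ij}$ over $1\le b\le B$. The simultaneous intervals are
$$
\widetilde{\mathrm{CI}}_{ij}(1-\alpha)=[\widetilde\Delta_{ij}\pm\widetilde z\,\widetilde\sigma_{ij}].
$$
Their non-private counterparts are $\widehat{\mathrm{CI}}_{ij}(u)=[\widehat\Delta_{ij}\pm z(u)\widehat\sigma_{ij}]$. Here $z(u)$ is the $u$-quantile of $\max_{\mathcal P}|x_{ij}^\top\xi|/\widehat\sigma_{ij}$ for $\xi\sim\mathcal N(0,\widehat H^+)$.

### 3.3 Private inference for ranks

For a set $\mathcal I$ of items, take $\mathcal P=\{(j,i):i\in\mathcal I,\ j\ne i\}$. As in Fan et al. (2025) and Xia and Gu (2026), the rank confidence set for $i$ runs from
$$
1+\#\{j:\widetilde{\mathrm{CI}}_{ji}\subset(0,\infty)\}
\quad\text{to}\quad
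n-\#\{j:\widetilde{\mathrm{CI}}_{ji}\subset(-\infty,0)\}.
$$
These sets contain the true ranks whenever all the intervals cover. Top-$K$ membership is rejected if the lower endpoint exceeds $K$.

## 4 Theoretical results

**Proposition 1 (Privacy).** The joint output of Steps 1–3 is $(\varepsilon,\delta)$-edge differentially private, with no assumption on the dataset. So are all intervals, rank sets and tests computed from it.

**Theorem 1 (Release of the MLE on every graph).** Let $D$ satisfy Assumption 1. With probability at least $1-N^{-3}$ over the mechanism,
$$
\|\widetilde\theta-\widehat\theta\|_\infty\le\frac{C\Lambda^4\,\tau(D)}{\varepsilon}. \tag{4.1}
$$
If also $\tau\le1/(8k_0)$, then on the same event the procedure does not abstain and, for all $i\ne j$,
$$
|\widetilde\Delta_{ij}-\widehat\Delta_{ij}|\le\frac{C\Lambda^4}{\varepsilon}\min\{\tau,\sqrt{\tau R_{ij}}\},
\qquad
\Big|\frac{\widetilde\sigma_{ij}}{\widehat\sigma_{ij}}-1\Big|\le C\Lambda^{-3/2}. \tag{4.2}
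$$

The procedure is not told $\tau$. Even a mechanism tailored to a neighborhood of $D$ can improve (4.1) only by the logarithmic factor.

**Theorem 2 (Lower bounds).** Let $\mathcal M$ be an $(\varepsilon,\delta)$-edge differentially private estimator with $\delta\le\varepsilon/100$.

(i) Suppose that $D$ satisfies Assumption 1 with $\operatorname{osc}(\widehat\theta)\le\kappa-1$, has $\lceil1/\varepsilon\rceil$ empty slots, and has $\tau(D)\le\varepsilon/C$. Then there is a dataset $D'$ satisfying Assumption 1, with the same compared pairs and $\tau(D')\le\tau(D)$, such that
$$
\max_{X\in\{D,D'\}}\mathbb P\Big\{\|\mathcal M(X)-\widehat\theta(X)\|_\infty\ge\frac{\tau(D)}{C\varepsilon}\Big\}\ge\frac1{10}.
$$

(ii) Consider independent BT outcomes on a fixed graph in which item $i$ has $d_i$ comparisons. Put $h=\min\{1,1/(\varepsilon d_i)\}$. For any $\theta^*$ and $j\ne i$, under one of the parameters $\theta^*$ and $\theta^*+h\mathbf e_i$, the estimate of $\theta_i-\theta_j$ errs by at least $h/2$ with probability at least $1/4$.

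Part (ii) is a standard coupling bound. We include it to assess the privacy condition in the next result.

**Theorem 3 (Equivalence with non-private inference).** Consider datasets satisfying Assumption 1, with $n\to\infty$, and families $\mathcal P$ such that
$$
\varepsilon\gg\Lambda^4\tau,\qquad
\varepsilon\gg\Lambda^{9/2}\max_{(i,j)\in\mathcal P}\min\Big\{\sqrt\tau,\frac{\tau}{\sqrt{R_{ij}}}\Big\}. \tag{4.3}
$$
Fix $\alpha\in(0,1)$ and $0<\eta<\min(\alpha,1-\alpha)$. With probability tending to one,
$$
\widehat{\mathrm{CI}}_{ij}(1-\alpha-\eta)\subseteq\widetilde{\mathrm{CI}}_{ij}(1-\alpha)\subseteq\widehat{\mathrm{CI}}_{ij}(1-\alpha+\eta)
\quad\text{for all }(i,j)\in\mathcal P .
$$
The rank confidence sets satisfy the same inclusions. The conclusion also holds for random datasets that meet the hypotheses in probability. In particular, if the non-private intervals have asymptotically exact simultaneous coverage at every level, so do the private intervals.

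The single condition $\varepsilon^2\gg\Lambda^9\tau$ implies (4.3) for all pairs at once. Distant pairs can tolerate a smaller budget. When $\tau=O(1/d_i)$ and $R_{ij}\to0$, Theorem 2(ii) shows that error of order $\sqrt{R_{ij}}$ requires $\varepsilon\gtrsim\tau/\sqrt{R_{ij}}$. For such designs, (4.3) is sharp up to its logarithmic factor.

For one application, consider independent BT outcomes on deterministic graphs, with $\operatorname{osc}(\theta^*)\le\kappa-1$. Let $\lambda_2$ be the smallest positive eigenvalue of $L_D$, and let $\sigma_{ij}^*$ be the standard error computed from the Hessian at $\theta^*$. Han, Luo and Xu (2026, Theorems 4.1 and 4.2) prove the following for connected graphs. If
$$
\lambda_2\gg(\log n)^2,\qquad \lambda_2^2R_{ij}\gg(\log n)^4, \tag{4.4}
$$
then $\operatorname{osc}(\widehat\theta-\theta^*)\to0$ in probability, and $(\widehat\Delta_{ij}-x_{ij}^\top\theta^*)/\sigma^*_{ij}$ is asymptotically standard normal.

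**Corollary 1 (Efficient intervals).** In this setting, assume (4.3) and (4.4) with $\mathcal P=\{(i,j)\}$. The private interval has coverage tending to $1-\alpha$ and length $(2+o_p(1))\Phi^{-1}(1-\alpha/2)\sigma_{ij}^*$, where $\Phi$ is the standard normal distribution function.

## 5 Examples

**Uniform sampling at an unknown rate.** In $G(n,p)$ with $np\gg\log n$, both $\tau$ and all $R_{ij}$ have order $1/(np)$ with high probability. Condition (4.3) becomes $np\varepsilon^2\gg\Lambda^9$. This recovers the threshold of Xia and Gu (2026) up to logarithms, without knowledge of $p$.

**Two groups that rarely meet.** Join two complete graphs of size $n/2$ by a matching of $m=o(n)$ comparisons. Objective perturbation uses a ridge parameter $\gamma\asymp1/\varepsilon$ and a centered noise vector $\zeta$ with entries of scale $1/\varepsilon$. Summing its score equations over one group $V$ gives
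$$
\gamma\Big|\sum_{i\in V}\theta_i\Big|\le m+\Big|\sum_{i\in V}\zeta_i\Big|.
$$
The estimated group mean therefore tends to zero whatever the true difference between the groups. Here $\tau=O(1/m)$, so our release is within $C\Lambda^4/(m\varepsilon)$ of the MLE. The partition need not be known.

**Local comparisons in a hidden order.** Compare two items once whenever their positions in a hidden order differ by at most $d<n$. Each compared pair lies in a clique of size $d+1$, so $\tau\le2/(d+1)$. A linear test function shows that the two ends are at resistance at least $(n-1)^2/(nd^3)$. Thus our error is $O(\Lambda^4/(d\varepsilon))$ however long the chain is. The scale of covariance-shaped noise between the ends exceeds $\tau/\varepsilon$ by a factor of order at least $\sqrt n/d$.

## 6 Discussion

Private likelihood inference for rankings needs neither a public nor a homogeneous design. The cost of releasing the fitted scores is governed, up to logarithms, by the largest resistance across an observed comparison.

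The result has several limits. It gives approximate privacy, whereas Xia and Gu obtain pure privacy and a smaller logarithmic exponent in their model. The procedure uses $O(\log N)$ likelihood maximizations and polynomially many linear solves, but it is analyzed in exact arithmetic and its constants are not tuned for practice. Theorem 3 transfers the validity of Wald inference and does not repair it on graphs where the MLE is biased. Whether (4.1) can be achieved with $\delta=0$, or maintained as votes arrive, remains open.

# Supplementary material

In Appendices A–D, constants do not depend on $A$, which is chosen large relative to them.

## A Two electrical estimates

Let $H=\sum_ec_ex_ex_e^\top$ be the Laplacian of a connected network, and write $R_e^H=x_e^\top H^+x_e$. For nonempty $S$, let $G_S$ be the inverse of the block of $H$ indexed by $S^c$, padded with zeros. We use the standard identities
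$$
G_S(v,u)=P_S(v,u)G_S(u,u),\qquad z-\mathcal H_Sz=G_SHz,\qquad \operatorname{osc}(H^+x_e)=R_e^H .
$$
For $e=(a,b)$, abbreviate $P_S(v,e)=P_S(v,a)+P_S(v,b)$ and $P_S(e,u)=P_S(a,u)+P_S(b,u)$.

**Lemma 1.** $|\nabla_eG_S(v,\cdot)|\le R_e^HP_S(v,e)$.

*Proof.* The left side is $|\phi(v)|$ for $\phi=G_Sx_e$. The first identity and symmetry give $\phi(a)\ge0\ge\phi(b)$. Moreover,
$$
\phi(a)-\phi(b)=\max_{z|_S=0}\{2x_e^\top z-z^\top Hz\}\le R_e^H .
$$
Hence $|\phi|\le R_e^H$ at $a$ and $b$. The function $\phi$ vanishes on $S$ and is harmonic outside $S\cup\{a,b\}$. Stopping the walk at this set proves the claim. ∎

The next lemma handles the nonlinearity: changing one record changes every fitted conductance. It is similar in spirit to the localization theorem of Schild, Rao and Srivastava (2018), and its proof resembles Bellman function arguments for bilinear estimates.

**Lemma 2.** Suppose that $\sum_ec_e\le N$ and all effective resistances are at most $N$. If $h:[n]\to[0,1]$ is harmonic outside $S$, then
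$$
\sum_ec_e|\nabla_eG_S(v,\cdot)|\,|\nabla_eh|\le C\log N\,\{h(v)+1/N\}.
$$

*Proof.* We may assume $v\notin S$. Put
$$
g=G_S(v,\cdot)+N^{-2},\qquad f=h+N^{-1},\qquad \psi=\log(g/f).
$$
Since $0\le G_S(v,\cdot)\le N$, we have $|\psi|\le C\log N$.

Fix an edge, and write $p=\nabla_eg$ and $q=\nabla_ef$. Interpolate $(g,f)$ linearly between its endpoints. Along this segment, the derivative of $(pf-qg)\log(g/f)$ is
$$
\frac fg p^2+\frac gf q^2-2pq\ \ge\ 2|pq|-2pq .
$$
Integrate, multiply by $c_e$ and sum over edges to obtain
$$
2\sum_ec_e|\nabla_eg||\nabla_ef|\le2\langle Hg,f\rangle+\langle Hg,f\psi\rangle-\langle Hf,g\psi\rangle .
$$

The vector $Hg$ is the unit mass at $v$ minus the hitting distribution on $S$ of the walk from $v$. Harmonicity of $f$ gives $\langle Hg,f\rangle=0$ and $\sum_a|(Hg)_a|f_a=2f(v)$. The vector $Hf$ has $\ell_1$ norm at most $2N$ and is supported on $S$, where $g=N^{-2}$. The right side is therefore at most $C\log N\{2f(v)+2/N\}$. ∎

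## B Stability of the weighted fit

Write $L_w=\sum_ew_ex_ex_e^\top$, and give absent records weight zero.

**Lemma 3.** Let $D'=D\setminus\{e\}$. Then $|s_k(D)-s_k(D')|\le1$. If $s_k(D)<k$, the corresponding weights are supported on $E=K_{2k}(D)$ and satisfy $\|w-w'\|_1\le2$. Every convex combination of them is then connected and gives each record of $E$ resistance at most $1/k$.

*Proof.* Adding records decreases resistances, so a nonempty $K_j(D)$ is $j$-robust. In a $j$-robust set with Laplacian $L$, each record $f$ satisfies $x_fx_f^\top\preceq L/j$. For $j\ge2$, deleting one record thus leaves a $(j-1)$-robust set. Consequently,
$$
K_{j+1}(D)\setminus\{e\}\subseteq K_j(D')\subseteq K_j(D).
$$
Raising the minimizing index by one shows $s_k(D')\le s_k(D)+1$ when $s_k(D)\le k-2$, and the cap at $k$ covers the other cases. Keeping the index fixed shows $s_k(D)\le s_k(D')+1$. The inclusions also give $|w_f-w'_f|\le1/k$ for $f\ne e$.

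If $s_k(D)<k$, at most $k$ records lie outside $K_{3k+1}(D)\setminus\{e\}$. On that set both weights equal one, so $\|w-w'\|_1\le1+k/k$. Any convex combination $w''$ satisfies
$$
L_{w''}\succeq\Big(1-\frac{k}{2k}\Big)L_E=\tfrac12L_E,
$$
which proves the last assertion. ∎

**Lemma 4.** Let $w^s\in[0,1]^E$, $0\le s\le1$, be a line segment with $\|w^1-w^0\|_1\le\rho$. Suppose that each $w^s$ is connected and gives every record of $E$ resistance at most $r$. Suppose also that the weighted MLE at $s=0$ exists with oscillation at most $\kappa+1$, and that $\rho r$ is below a small constant depending on $\kappa$.

Then the weighted MLE $\theta^s$ exists and is smooth on $[0,1]$, with oscillation at most $\kappa+2$. Writing $c_e$ and $H$ for its conductances and Hessian, and a dot for $d/ds$, we have
$$
R_e^H\le Cr,\qquad \operatorname{osc}(\dot\theta)\le C\rho r,\qquad \sum_ec_e(\nabla_e\dot\theta)^2\le C\rho^2r, \tag{B.1}
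$$
$$
|\dot c_e|\le|\dot w_e|+c_e|\nabla_e\dot\theta|,\qquad \|H^{+/2}\dot HH^{+/2}\|_F\le C\rho r . \tag{B.2}
$$

*Proof.* The score equation is preserved by the centered solution of
$$
H\dot\theta=\sum_e\dot w_e\{1-F(\nabla_e\theta)\}x_e . \tag{B.3}
$$
While $\operatorname{osc}(\theta)\le\kappa+2$, we have $H\succeq F'(\kappa+2)L_{w^s}$, so $R_e^H\le Cr$. Both the oscillation and the energy of $H^+x_e$ equal $R_e^H$, and the triangle inequality gives (B.1). Since $C\rho r<1$, the solution cannot reach oscillation $\kappa+2$. It therefore extends to $[0,1]$, and it is the MLE by strict concavity.

As $|F''|\le F'\le1$, we can write $\dot c_e=a_e+c_eb_e$ with $|a_e|\le|\dot w_e|$ and $|b_e|\le|\nabla_e\dot\theta|$. Put $z_e=H^{+/2}x_e$. The terms $a_e$ contribute at most $\sum_e|a_e|R^H_e\le C\rho r$ to the Frobenius norm. Since $\sum_fc_fz_fz_f^\top$ is the identity on $\mathbf 1^\perp$, the inequality $2b_eb_f\le b_e^2+b_f^2$ gives
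$$
\Big\|\sum_ec_eb_ez_ez_e^\top\Big\|_F^2=\sum_{e,f}b_eb_fc_ec_f\langle z_e,z_f\rangle^2\le\sum_eb_e^2c_eR_e^H\le C\rho^2r^2 .
$$
This proves (B.2). ∎

Integrating (B.2) gives $e^{-C\rho r}H_0\preceq H_s\preceq e^{C\rho r}H_0$. It follows that
$$
\|H_0^{+/2}(H_1-H_0)H_0^{+/2}\|_F\le C\rho r,\qquad \|H_0^{1/2}(\theta^1-\theta^0)\|_2\le C\rho\sqrt r . \tag{B.4}
$$

**Lemma 5.** Inserting or deleting one record changes $q_k$ by at most $C$.

*Proof.* If either dataset has $s_k=k$, both values of $q_k$ lie in $[k-1,k]$. Otherwise Lemma 3 applies. If one of the two fits exists with oscillation at most $\kappa+1$, Lemma 4 with $\rho=2$ and $r=1/k$ shows that their oscillations differ by at most $C/k$. If neither does, both values equal $k$. ∎

## C Analysis of the release order

Selection with exponential weights is familiar from private covering algorithms (Gupta et al., 2010). Here we need it to control both the rows and the columns of $P_t=P_{S_t}$. Write $\ell_t=\ell_{S_t}$.

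**Lemma 6.** Run Step 2 on any connected network. With probability at least $1-2e^{-5\Lambda}$, every item is pinned and, in every round,
$$
\max_u\beta_t\ell_t(u)\le7\Lambda,\qquad \max_v\sum_{u\notin S_t}P_t(v,u)\pi_t(u)\le C\Lambda, \tag{C.1}
$$
$$
\max_u\sum_{v\in U_t}P_t(v,u)\le C\Lambda, \tag{C.2}
$$
$$
\operatorname{osc}(y_t)\le22\Lambda^{3/2}\nu\le1 . \tag{C.3}
$$
The last bound also holds for $y_{t_*+1}=\widetilde\theta-\bar\theta$.

*Proof.* **Rows.** Let $V_t$ be the set of items that a walk visits before reaching $S_t$. Write $\mathbb P_v$ for the law of the walk from $v$, with the pinned sets held fixed.

Fix $S_t$ and a trajectory, and order $V_t$ by first visit. Then $V_{t+1}$ is an initial segment containing no selected item. The event $\pi_t(V_{t+1})>10\Lambda$ requires that the shortest initial segment of mass exceeding $10\Lambda$ contain no selected item. Its probability over the selection is therefore at most $e^{-10\Lambda}$.

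By Fubini's theorem, Markov's inequality and a union bound,
$$
\mathbb P_v\{\pi_t(V_{t+1})>10\Lambda\}\le n^{-2}\quad\text{for all }v,t, \tag{C.4}
$$
except with probability $n^3(t_*+1)e^{-10\Lambda}\le e^{-5\Lambda}$.

Suppose that (C.4) holds in round $t$ and $u\notin S_{t+1}$. The walk from $u$ always has $u\in V_{t+1}$, so $\pi_t(u)\le10\Lambda$ and hence $\beta_t\ell_t(u)\le4\Lambda$. Since $\ell_t(u)\ge1$ and $\beta_{t_*}>4\Lambda$, no item survives the last round. Loads decrease with $t$, so
$$
\beta_{t+1}\ell_{t+1}(u)\le\beta_t\ell_t(u)+4\le7\Lambda,\qquad \pi_{t+1}(u)\le e^4\pi_t(u).
$$
Thus, at the start of every round,
$$
\mathbb P_v\{\pi_t(V_t)>C\Lambda\}\le n^{-2},\qquad \max_u\pi_t(u)\le C\Lambda . \tag{C.5}
$$
For $t=0$ these bounds follow directly from $\beta_0\ell_0\le1$. The row sum in (C.1) equals $\mathbb E_v\pi_t(V_t)$, which is at most $C\Lambda$ by (C.5).

**Columns.** Fix $u\notin S_t$ and omit the subscript $t$. The strong Markov property gives $P(z,v)P(v,u)\le\mathbb P_z\{v,u\in V\}$. Summing over $z$ and $v$, and using (C.5), we get
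$$
\sum_v\ell(v)\pi(v)P(v,u)\le\sum_z\mathbb E_z[\pi(V)\mathbf 1\{u\in V\}]
\le C\Lambda\ell(u)+C\Lambda\le C\Lambda\ell(u).
$$
Items with $\beta\ell(v)\le\Lambda$ have $\pi(v)\le1/n$. Separating them from the rest gives
$$
\sum_v\pi(v)P(v,u)\le1+\frac\beta\Lambda\sum_v\ell(v)\pi(v)P(v,u)\le1+C\beta\ell(u)\le C\Lambda .
$$
Given $S_t$, the sum in (C.2) has independent terms in $[0,1]$ and mean at most $C\Lambda$. By Chernoff's inequality, it exceeds a larger multiple of $\Lambda$ with probability at most $e^{-10\Lambda}$.

**Noise.** The function $y_{t+1}-y_t$ is harmonic outside $S_{t+1}$, vanishes on $S_t$, and equals $\nu Z_u$ at $u\in U_t$. Each of its values is therefore a combination of these noises with nonnegative coefficients summing to at most one.

The pinned sets do not depend on the $Z_u$. Conditional on those sets, $y_t(v)-y_0(v)$ is centered Gaussian with variance at most $(t_*+1)\nu^2\le7\Lambda^2\nu^2$. It exceeds $4\sqrt7\Lambda^{3/2}\nu$ in absolute value with probability at most $2e^{-8\Lambda}$. Finally, $y_0$ is constant and $22\Lambda^{3/2}\nu\le22/A$. A union bound over items and rounds completes the proof. ∎

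## D Proof of Proposition 1

We bound moments of the likelihood ratio, as in Abadi et al. (2016). Let $D$ and $D'$ differ by an insertion or deletion, in either order. The transcript consists of the noisy values of $q_k$, all Poisson counts and released scores, and the output of Step 3. It is generated in at most $C\Lambda^2$ stages.

Put $\lambda=20\Lambda/\varepsilon$, so that $\lambda\mu=20/(A\sqrt\Lambda)$. Call a history *good* if the selected $k$, if any, has $q_k(D)\le2m_0$, and every bound in (C.1)–(C.3) determined by that history holds for $D$. By Lemma 6 and Gaussian tails, a run on $D$ reaches a bad history with probability at most $e^{-4\Lambda}$.

We show that, after a good history, the conditional likelihood ratio $\mathcal L$ of the next stage satisfies
$$
\mathbb E_D[\mathcal L^\lambda\mid\text{history}]\le\exp(C\lambda^2\mu^2). \tag{D.1}
$$

**Two moment formulas.** For independent Poisson variables with means $\pi_u$, against means $\pi_ue^{d_u}$,
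$$
\log\mathbb E\mathcal L^\lambda=\sum_u\pi_u\{\lambda(e^{d_u}-1)+e^{-\lambda d_u}-1\}\le2\lambda^2\sum_u\pi_ud_u^2, \tag{D.2}
$$
provided $\lambda\|d\|_\infty\le1$. For $\mathcal N(0,I)$ against $\mathcal N(d,(I+Q)^{-1})$, integration gives
$$
\begin{aligned}
2\log\mathbb E\mathcal L^\lambda={}&-\lambda\log\det(I+Q)-\log\det(I-\lambda Q)\\
&+\lambda d^\top(I+Q)d+\lambda^2d^\top(I+Q)^2(I-\lambda Q)^{-1}d .
\end{aligned}
$$
The linear terms of the log determinants cancel. If $\lambda\|Q\|_F\le1/2$, then
$$
\log\mathbb E\mathcal L^\lambda\le C\lambda^2(\|Q\|_F^2+\|d\|_2^2). \tag{D.3}
$$

**Step 1.** There are at most $2\Lambda$ values of $k$. By Lemma 5, the vector $(q_k)$ has Euclidean sensitivity $C\sqrt\Lambda$, so (D.3) gives (D.1). If no $k$ is selected, both runs stop.

Otherwise, a good history has $q_k(D),q_k(D')\le2m_0+C<k$, and neither run abstains at this step. Interpolate from the weights of $D$ to those of $D'$. Lemmas 3 and 4 apply with $\rho=2$ and $r=1/k$. Along this path the total conductance is at most $N$ and all resistances are at most $Cn/k\le N$, so Lemma 2 applies too.

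For any numbers $M_e\ge0$, (B.2) and the Cauchy–Schwarz inequality give
$$
\Big(\sum_e|\dot c_e|M_e\Big)^2\le4\sum_e|\dot w_e|M_e^2+2\Big(\sum_ec_eM_e\Big)\sum_ec_e(\nabla_e\dot\theta)^2M_e . \tag{D.4}
$$
By (B.1), both $\max_e|\nabla_e\dot\theta|$ and $\sum_ec_e(\nabla_e\dot\theta)^2$ are at most $C/k$.

**The row and column bounds persist along the path.** Fix a round with $S=S_t\ne[n]$, and write $P=P_S$. For $u\notin S$, the function $P(\cdot,u)$ is harmonic outside $S\cup\{u\}$, with fixed boundary values. Differentiating its defining equation gives
$$
\dot P(\cdot,u)=-G_{S\cup\{u\}}\dot H\,P(\cdot,u).
$$
Hence $|\dot P(v,u)|\le\sum_e|\dot c_e|M_e(v,u)$, where
$$
M_e(v,u)=|\nabla_eG_{S\cup\{u\}}(v,\cdot)|\,|\nabla_eP(\cdot,u)| .
$$
Lemmas 1 and 2, with $P_{S\cup\{u\}}\le P_S$, yield
$$
M_e(v,u)\le\frac CkP(v,e)P(e,u),\qquad \sum_ec_eM_e(v,u)\le C\Lambda\{P(v,u)+1/N\}. \tag{D.5}
$$
Therefore
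$$
|\dot P(v,u)|\le\frac Ck\sum_e|\dot w_e|P(v,e)P(e,u)+\frac{C\Lambda}k\{P(v,u)+1/N\}.
$$

Fix nonnegative weights $\omega$ on $S^c$. Let $X$ be either $\max_u\sum_v\omega_vP(v,u)$ or $\max_v\sum_uP(v,u)\omega_u$. The diagonal entries give $X\ge\|\omega\|_\infty\ge\|\omega\|_1/N$. Since $P(v,e)$ and $P(e,u)$ are at most two, the last display implies $|\dot X|\le(C\Lambda/k)X$ almost everywhere. Thus $X$ changes by a factor of at most two.

It follows that (C.1) and (C.2) hold along the whole path with larger constants, where $\pi_t$ is frozen at its value for $D$.

**Selection in Step 2.** Let $d_u(s)$ be the change in $\beta_t\ell_S(u)$ up to time $s$, and put $M_{eu}=\beta_t\sum_vM_e(v,u)$. By (D.5) and (C.1),
$$
M_{eu}\le\frac{C\Lambda}kP(e,u),\qquad \sum_u\pi_t(u)M_{eu}\le\frac{C\Lambda^2}k,\qquad \sum_ec_eM_{eu}\le C\Lambda^2 .
$$
Since $|\dot d_u|\le\sum_e|\dot c_e|M_{eu}$, (B.2) and (D.4) give
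$$
\|\dot d\|_\infty\le\frac{C\Lambda^2}k,\qquad \sum_u\pi_t(u)\dot d_u^2\le\frac{C\Lambda^4}{k^2}.
$$
Integration gives the same bounds for $d(1)$. As $\Lambda^2/k\le\mu$, (D.2) proves (D.1).

**Release in Step 2.** Hold the previously released values fixed. Along the path, put $y=\mathcal H_S(\widetilde\theta-\theta^s)$, so the next release has mean $m=\theta^s+y$ on $U_t$. By (C.3), (B.1) and the maximum principle, $\operatorname{osc}(y)\le2$. Differentiation gives
$$
\dot m=\dot\theta-\mathcal H_S\dot\theta-G_S\dot Hy=G_S(H\dot\theta-\dot Hy).
$$
Write $g_{ev}=|\nabla_eG_S(v,\cdot)|$. By (B.3),
$$
|\dot m_v|\le\sum_e|\dot w_e|g_{ev}+\sum_e|\dot c_e|g_{ev}|\nabla_ey| .
$$
Lemma 1 and (C.2) give $g_{ev}\le C/k$ and $\sum_{v\in U_t}g_{ev}\le C\Lambda/k$. Lemma 2, applied to $(y-\min y)/2$, gives $\sum_ec_eg_{ev}|\nabla_ey|\le C\Lambda$. Using Cauchy–Schwarz on the first sum and (D.4) on the second,
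$$
\sum_{v\in U_t}\dot m_v^2\le\frac{C\Lambda^2}{k^2}=C\nu^2\mu^2 .
$$
Integration and (D.3), with $Q=0$, prove (D.1).

**Step 3.** The output is a Gaussian vector on $(\mathbf 1^\perp)^{B+1}$. After standardizing its law under $D$, (B.4) gives
$$
\|Q\|_F^2\le\frac{C(B+1)}{k^2}\le C\mu^2,\qquad \|d\|_2^2\le\mu^2k\cdot\frac Ck=C\mu^2 .
$$
Again (D.3) proves (D.1).

**Composition.** Let $\mathcal L_{\rm all}$ be the likelihood ratio of the whole transcript. Iterated conditioning gives
$$
\mathbb E_D[\mathcal L_{\rm all}^\lambda\mathbf 1\{\text{all histories are good}\}]\le\exp(C\Lambda^2\lambda^2\mu^2)\le e^{\Lambda}
$$
for large $A$. By Markov's inequality, the probability that all histories are good and $\mathcal L_{\rm all}>e^{\varepsilon/2}$ is at most $e^{-9\Lambda}$.

The transcript is therefore $(\varepsilon/2,2e^{-4\Lambda})$-private under insertion or deletion. A replacement consists of two such changes, and $2(1+e^{1/2})e^{-4\Lambda}\le\delta$. All remaining outputs are obtained by post-processing. ∎

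## E Proofs of the theorems

**Proof of Theorem 1.** Work on the event that every noise variable in Step 1 is at most $m_0$ in absolute value and that Lemma 6 holds if Step 2 is run. Its complement has probability at most $e^{-4\Lambda}$.

If $\tau>1/(8k_0)$, the output is zero or has oscillation at most $\kappa+2$. Its error is at most $2\kappa+2$, which implies (4.1).

Now suppose $\tau\le1/(8k_0)$. Let $k'$ be the largest power of two with $4k'\le1/\tau$. Then $k'\in[k_0,N]$ and $D$ is $4k'$-robust, so $q_{k'}(D)=0$. The selected $k$ therefore satisfies
$$
k\ge k'>\frac1{8\tau},\qquad q_k(D)\le2m_0<k.
$$
At most $2m_0$ records have weight below one, and $2m_0\tau\le A^{-1}\Lambda^{-3/2}$. Along the segment from unit weights to $w$, the Laplacian thus dominates $L_D/2$. Apply Lemma 4 and (B.4) with $\rho=2m_0$ and $r=2\tau$:
$$
|x_{ij}^\top(\bar\theta-\widehat\theta)|\le Cm_0\min\{\tau,\sqrt{\tau R_{ij}}\},
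\qquad
e^{-Cm_0\tau}\widehat H\preceq\bar H\preceq e^{Cm_0\tau}\widehat H . \tag{E.1}
$$
By (C.3), $\operatorname{osc}(\widetilde\theta-\bar\theta)\le C\Lambda^4/(k\varepsilon)$. Since $\widetilde\theta$ and $\widehat\theta$ are centered, (4.1) follows.

Put $\bar\sigma_{ij}^2=x_{ij}^\top\bar H^+x_{ij}$. Gaussian and chi-square tail bounds show that, outside a further event of probability $e^{-4\Lambda}$, all pairs satisfy
$$
|x_{ij}^\top\xi^{(0)}|\le4\sqrt\Lambda\,\bar\sigma_{ij},\qquad |\widetilde\sigma_{ij}^2/\bar\sigma_{ij}^2-1|\le6\Lambda^{-3/2}.
$$
With (E.1), this proves the second bound in (4.2) and shows that $\widetilde\sigma_{ij}^2\asymp R_{ij}$. The rule defining $\widetilde\Delta_{ij}$ then gives
$$
|\widetilde\Delta_{ij}-x_{ij}^\top\bar\theta|\le\frac{C\Lambda^4}\varepsilon\min\{1/k,\sqrt{R_{ij}/k}\}.
$$
Combining this with (E.1) and $1/k<8\tau$ proves the first bound in (4.2). The total failure probability is at most $2e^{-4\Lambda}\le N^{-3}$. ∎

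**Proof of Theorem 2.** (i) Choose a record $e$ of resistance $\tau$, and form $D'$ by adding $m=\lceil1/\varepsilon\rceil$ copies of it. Resistances decrease, so $\tau(D')\le\tau$. Lemma 4, with $\rho=m$ and $r=\tau$, shows that $D'$ satisfies Assumption 1.

Along the interpolation, $H\preceq L_{D'}/4$, and $e$ has resistance $\tau/(1+m\tau)\ge\tau/2$ in $D'$. By (B.3),
$$
\nabla_e\dot\theta=m\{1-F(\nabla_e\theta)\}R_e^H\ge m\tau/C .
$$
After enlarging $C$, the balls of radius $\tau/(C\varepsilon)$ about the two MLEs are disjoint. If each had probability above $0.9$ under its own dataset, applying privacy $m$ times would give
$$
0.9<e^{m\varepsilon}(0.1+m\delta)\le0.12e^2<0.9,
$$
a contradiction.

(ii) Since $F'\le1/4$, the two datasets can be coupled to differ in at most $d_ih/4$ slots in expectation. Changing one slot changes the output law by at most $1-e^{-\varepsilon}+\delta\le2\varepsilon$ in total variation. The two output laws are therefore within total variation $1/2$, while the targets differ by $h$. The two probabilities of an error of at least $h/2$ must sum to at least $1/2$. ∎

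**Proof of Theorem 3.** The first condition in (4.3) ensures that (4.2) and (E.1) hold with probability tending to one. On $\mathbf 1^\perp$, the matrix $W=\widehat H^{1/2}\bar H^+\widehat H^{1/2}$ is then within $C\Lambda^{-3/2}$ of the identity in operator norm. Using independent standard Gaussian vectors $g_b$ on this space, couple
$$
\xi^{(b)}=\widehat H^{+/2}W^{1/2}g_b\qquad\text{with}\qquad \widehat\xi^{(b)}=\widehat H^{+/2}g_b .
$$
With probability tending to one, uniformly over $b$ and all pairs,
$$
|x_{ij}^\top\widehat\xi^{(b)}|\le C\sqrt\Lambda\,\widehat\sigma_{ij},\qquad |x_{ij}^\top(\xi^{(b)}-\widehat\xi^{(b)})|\le C\Lambda^{-1}\widehat\sigma_{ij}.
$$
By (4.2), each private bootstrap maximum is thus within $C/\Lambda$ of the corresponding non-private maximum. The latter are independent and continuously distributed, and $B\to\infty$. Hence, with probability tending to one,
$$
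z(1-\alpha-\eta/2)-\frac C\Lambda\le\frac{\widetilde z\,\widetilde\sigma_{ij}}{\widehat\sigma_{ij}}\le z(1-\alpha+\eta/2)+\frac C\Lambda
$$
for all pairs. By (4.2) and (4.3), the centers differ by $o(\Lambda^{-1/2})\widehat\sigma_{ij}$, uniformly over $\mathcal P$.

The maximum of $p\ge2$ jointly Gaussian variables with mean zero and unit variance falls in any interval of length $h$ with probability at most $Ch\sqrt{\log p}$ (Chernozhukov, Chetverikov and Kato, 2015, Theorem 3). Applying this to the standardized contrasts and their negatives gives
$$
z(u+\eta/2)-z(u)\ge\frac{\eta}{C\sqrt\Lambda}.
$$
This gap absorbs the errors in both the centers and the half-widths, which proves the inclusions.

Rank sets are monotone in the intervals, so they inherit the inclusions. All bounds are uniform over datasets, and conditioning gives the statement for random data. Letting $\eta\downarrow0$ gives the coverage claim. ∎

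**Proof of Corollary 1.** Uniform consistency implies Assumption 1 with probability tending to one. It also makes every fitted conductance a uniform $1+o_p(1)$ multiple of its value at $\theta^*$, so $\widehat\sigma_{ij}/\sigma^*_{ij}\to1$ in probability. The non-private Wald interval is therefore asymptotically exact at each level. For a single pair, $z(u)=\Phi^{-1}((1+u)/2)$. Theorem 3, followed by $\eta\downarrow0$, gives both the coverage and the length. ∎
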